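\documentclass{article}
\usepackage{amsmath,amssymb,theorem,titlesec}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde{\bE}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}

\theoremstyle{change}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assu}[thm]{Assumption}

\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}
\titlelabel{\thesection. \ }

\begin{document}

\title{\bf An Invariance Principle in Total Variation\\ for Noisy Time-Changed Price Models}
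\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pure-jump price model observed under microstructure noise is compared with the corresponding Brownian model in transaction time. The standardized tick returns may be dependent and lattice-valued; they need a bounded conditional moment of some order above four. For smooth noise of fixed size, the two laws of the complete data set are mutually contiguous. If the conditional third moments vanish, their total variation distance tends to zero. We prove this for exogenous volatility that is merely bounded above and away from zero, and for models in which price, volatility and trading intensity interact through smooth, bounded and non-degenerate coefficients. In these models every rate of convergence carries over from the Brownian case, and normality of tick returns cannot be tested consistently. With exogenous volatility, constant skewness and Gaussian noise of variance $\omega^2$, the information about the skewness is the integrated volatility divided by $72\omega^2$. Under higher moment conditions we also find, for each $k$, the noise level at which a first deviation from normality in the $k$-th moment becomes detectable. The proofs rest on an exact decomposition of the likelihood.
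\end{abstract}

\section{INTRODUCTION}

In a time-changed price model the efficient price moves only at transactions. Dahlhaus and Tunyavetchakit (2016) showed that clock-time volatility is then the product of tick-time volatility and trading intensity, and they used this to construct a spot volatility estimator with an improved rate under microstructure noise. Their product formula holds for martingale difference returns. Their asymptotic theory requires Gaussian returns, deterministic curves and independent trading times, and they leave the general model open. Dimitriadis et al.\ (2023) also name non-Gaussian returns and leverage as open points. Behind this lies an older question, going back to Clark (1973) and An\'e and Geman (2000): is the price a Brownian motion when time is measured by trading activity?

We treat both matters for all statistical procedures at once, by comparing the laws of the complete noisy data sets. Let the noise have a smooth density and a fixed size, and let the standardized returns have a bounded conditional moment of order $p>4$. We show that the tick-level model and its Brownian counterpart are mutually contiguous, and that they merge in total variation if the conditional third moments vanish. This holds for exogenous volatility bounded above and away from zero (Theorem~\ref{T1}). It also holds for models with leverage and stochastic trading intensity whose coefficients are smooth, bounded and non-degenerate (Theorem~\ref{T3}). In the exogenous case we locate the noise level at which each higher moment becomes visible. If in addition the noise is Gaussian and the first non-Gaussian moment is constant, we obtain the limit of the likelihood ratio (Theorem~\ref{T2}).

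For Gaussian returns and Gaussian noise, the experiment is well understood through Gloter and Jacod (2001) and Rei\ss\ (2011). Weak convergence of tick-level models to semimartingales is studied by A\"it-Sahalia and Jacod (2020), but weak convergence does not control procedures which use every transaction. The closest results in total variation concern noiseless observations on a grid much coarser than the ticks: see Duval and Hoffmann (2011) and Duval (2014) for compound Poisson processes, and Konakov et al.\ (2014) for Markov chains. Wang (2002) showed that GARCH models observed at every step are not equivalent to their diffusion limits. Bubeck and Ganguly (2018) prove an entropic limit theorem for high-dimensional linear images of i.i.d.\ log-concave variables.

Here every transaction is observed, the data are not Markov, and the returns need have no density. Strong approximation does not settle the question. A lattice walk stays at a distance of order one from any Gaussian walk, so the usual coupling bound on the relative entropy does not tend to zero for noise of fixed size. We instead tilt the true returns by the backward Kalman filter of the Gaussian model. This change of measure is borrowed from simulation, where it appears in twisted particle filters (Whiteley and Lee 2014) and guided proposals (Schauer et al.\ 2017). We combine it with Lindeberg's replacement method. Non-Gaussian noise is handled by localizing around a pilot estimate, as in Nussbaum (1996), and by a randomization similar to the rejection kernels of Brennan et al.\ (2018).

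Section~2 presents the model and the likelihood decomposition. Section~3 contains the asymptotic results, and Section~4 concludes. All proofs are in the Appendix.

\section{THE LIKELIHOOD DECOMPOSITION}

In the rescaled model of Dahlhaus and Tunyavetchakit (2016), trades occur at the points $t_i$ of a Poisson process with intensity $\lambda(t/T)$ on $[0,T]$. At $t_i$ the log-price jumps by $\sigma(t_i/T)T^{-1/2}U_i$, and it is recorded with the error $\omega\ep_i$. After conditioning on the trading times and multiplying by $\sqrt T$, the data are
\begin{equation}\label{model}
Y_i=S_i+L\ep_i,\qquad S_i=\sum_{j\le i}\sigma_jU_j,\qquad i=1,\dots,n,
\end{equation}
with $L=\omega\sqrt T$. Thus $L$ is the size of the noise in units of one tick return, and noise of fixed size means $n\asymp L^2$. Below, $n$, $L$ and the $\sigma_i$ are non-random. Exogenous random times and volatilities are covered by conditioning.

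\begin{assu}\label{A1}
There are an integer $k\ge3$, constants $p>2k-2$ and $C$, and a filtration $(\cF_i)$ to which $(U_i,\ep_i)$ is adapted, such that with $\bE_{i-1}=\bE[\,\cdot\mid\cF_{i-1}]$:
\begin{itemize}
\item[i)] $C^{-1}\le\sigma_i\le C$;
\item[ii)] $\bE_{i-1}|U_i|^p\le C$, and $\bE_{i-1}U_i^r$ is the $r$-th moment of $\cN(0,1)$ for $r<k$;
\item[iii)] $\ep_i$ has a fixed density $f$ and is independent of $(\cF_{i-1},U_i)$.
\end{itemize}
\end{assu}

For $k=3$ this asks for martingale differences with unit conditional variance and a little more than four moments. Let $P$ be the law of $(U,Y)$ and $P^Y$ the law of $Y$. Let $P_0$ be the law of $(U,Y)$ when the $U_i$ are i.i.d.\ standard normal, and put $Q=P_0^Y$. We want to compare $P^Y$ with $Q$. By the tower property we may take $\cF_i=\sigma(U_j,Y_j:j\le i)$. We write $\mu_i$ for the conditional law of $U_i$ given $\cF_{i-1}$.

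For the rest of this section the noise is Gaussian. For later use we allow $U_i\in\bR^d$ and non-random precisions $\pi_i\ge1$:
\begin{equation}\label{gauss}
Y_i=S_i+L\ep_i/\sqrt{\pi_i},\qquad \ep_i\sim\cN(0,I_d).
\end{equation}
Starting from $1/v_{n+1}=0$, define the backward Kalman filter
\[
\frac1{w_i}=\frac{\pi_i}{L^2}+\frac1{v_{i+1}},\qquad v_i=w_i+\sigma_i^2,\qquad
\bar Y_i=w_i\Big(\frac{\pi_iY_i}{L^2}+\frac{\bar Y_{i+1}}{v_{i+1}}\Big),
\]
and put
\[
\theta_i=\sigma_i/\sqrt{v_i},\qquad Z_i=(\bar Y_i-S_{i-1})/\sqrt{v_i}.
\]
Let $\varphi_t$ be the density of $\cN(0,tI_d)$. For multi-indices $r$, define the Hermite polynomials by $e^{\langle s,x\rangle-t|s|^2/2}=\sum_rs^rH_r(x;t)/r!$ and $H_r=H_r(\cdot\,;1)$. Mehler's kernel is
\begin{equation}\label{mehler}
\cM_\theta(u,z)=\frac{\varphi_{1-\theta^2}(z-\theta u)}{\varphi_1(z)}
=\frac{\varphi_{1-\theta^2}(u-\theta z)}{\varphi_1(u)}
=\sum_r\frac{\theta^{|r|}}{r!}H_r(u)H_r(z).
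\end{equation}
Finally let $R_i(z)=\int\cM_{\theta_i}(u,z)\,\mu_i(du)$.

\begin{prop}\label{P1}
In model \eqref{gauss}, define a law $\tP$ of $(U,Y)$ as follows. First draw the whole vector $Y$ from $Q$. Then, for $i=1,\dots,n$, draw $U_i$ from $\cM_{\theta_i}(u,Z_i)\mu_i(du)/R_i(Z_i)$. The laws $P$ and $\tP$ are equivalent, and
\[
\Lambda:=\log\frac{dP}{d\tP}=\sum_{i=1}^n\log R_i(Z_i).
\]
\end{prop}

The laws $P$ and $P_0$ may be mutually singular. The proposition replaces $P_0$ by a law which produces the same data as $P_0$ but has an explicit density with respect to $P$. It also suggests the right scale. Since $\theta_i=O(L^{-1/2})$, the $i$-th summand is of order $L^{-k/2}$ under Assumption~\ref{A1}. The $Z_i$ are correlated over about $L$ trades, so $\Lambda$ should have a variance of order
\[
D:=n/L^{k-1}.
\]

\begin{exa}
(i) Any centered i.i.d.\ sequence with unit variance and a moment of order $p>4$ satisfies Assumption~\ref{A1}\,ii) with $k=3$. The shape of $\mu_i$ may also change from trade to trade, depending on past prices, past noise or hidden variables, as long as the moment conditions hold.\\[4pt]
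(ii) Random signs satisfy it with $k=4$, and $\bE H_4(U_i)=-2$.\\[4pt]
(iii) The law with masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$ satisfies it with $k=6$, and $\bE H_6(U_i)=-6$. Here most trades do not move the efficient price.
\end{exa}

\section{INFILL ASYMPTOTICS}

We consider arbitrary sequences of models with $L\to\infty$ and fixed constants in the assumptions. The statements are therefore uniform over such models. We write $\TV$ for the total variation distance, with values in $[0,1]$. Two sequences of laws are mutually contiguous if they have the same sequences of events with probability tending to zero. In that case no test separates them consistently.

\medskip
\noindent\textbf{Condition (R)} The probability densities $f(o\,|\,x)$, $x\in\bR^d$, on a Polish space are positive and infinitely differentiable in $x$. For all $r$ and $m$,
\[
\sup_x\int\Big|\frac{\partial_x^rf(o\,|\,x)}{f(o\,|\,x)}\Big|^mf(o\,|\,x)\,do<\infty .
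\]

\noindent For additive noise we take $f(o\,|\,x)=f(o-x)$. Gaussian, Student and logistic noise satisfy (R).

\begin{thm}\label{T1}
Let Assumption~\ref{A1} and Condition (R) hold in model \eqref{model}, and let $L\to\infty$.
\begin{itemize}
\item[i)] If $D$ is bounded, then $P^Y$ and $Q$ are mutually contiguous.
\item[ii)] If $D\to0$, or if $D$ is bounded and $\bE_{i-1}H_k(U_i)=0$ for all $i$, then $\TV(P^Y,Q)\to0$.
\item[iii)] If $D\to\infty$, $\bE\ep_1^{2k}<\infty$, and $\bE_{i-1}H_k(U_i)=\kappa$ for all $i$ and a fixed $\kappa\ne0$, then $\TV(P^Y,Q)\to1$.
\end{itemize}
\end{thm}

Here $\kappa$ is the $k$-th cumulant, which is the skewness for $k=3$. At the critical order we can say exactly what the data contain. For Gaussian noise let $\widehat U_i=\bE_0[U_i\mid Y]$ be the Kalman-smoothed return under $P_0$, let $K_{ij}=\cov_Q(\widehat U_i,\widehat U_j)$, and put
\[
\Psi=\frac1{k!}\sum_{i=1}^nH_k(\widehat U_i;K_{ii}),\qquad
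J=\var_Q\Psi=\frac1{k!}\sum_{i,j=1}^nK_{ij}^k .
\]

\begin{thm}\label{T2}
Let Assumption~\ref{A1} hold with standard normal $\ep_i$ and $\bE_{i-1}H_k(U_i)=\kappa$ for all $i$. Let $L\to\infty$, $C^{-1}\le D\le C$ and $J\to J_\infty$. Then, under $Q$,
\[
\log\frac{dP^Y}{dQ}=\kappa\Psi-\frac{\kappa^2}2J_\infty+o_Q(1),\qquad
\Psi\xrightarrow{\mathcal D}\cN(0,J_\infty).
\]
In particular $\TV(P^Y,Q)\to2\Phi(|\kappa|\sqrt{J_\infty}/2)-1$, where $\Phi$ is the standard normal distribution function.
\end{thm}

Thus a class of return laws of infinite dimension collapses to a Gaussian shift experiment with the single parameter $\kappa$.

\begin{cor}\label{C1}
Consider the rescaled model with continuous positive curves $\sigma$ and $\lambda$, and Gaussian noise of standard deviation $\omega\,T^{1/(k-1)-1/2}$. Given the trading times, let Assumption~\ref{A1} hold with $\bE_{i-1}H_k(U_i)=\kappa$. Then the conclusions of Theorem~\ref{T2} hold for the joint law of times and prices, with
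\[
J_\infty=\frac1{k\cdot k!\,(2\omega)^{k-1}}\int_0^1\sigma^{k-1}(u)\lambda(u)\,du .
\]
For $k=3$ the noise has fixed size and $J_\infty=\int_0^1\sigma^2\lambda\,/(72\omega^2)$.
\end{cor}

\begin{table}[h]
\caption{\footnotesize Critical noise levels in the rescaled model, and the information under Gaussian noise}
\begin{center}\small
\begin{tabular}{cccc}
\hline\hline
$k$ & Example & Critical noise level & $J_\infty$\\ \hline
3 & skewed returns & $\omega$ & $\int\sigma^2\lambda\,/(72\,\omega^2)$\\
4 & random signs & $\omega T^{-1/6}$ & $\int\sigma^3\lambda\,/(768\,\omega^3)$\\
6 & three-point law & $\omega T^{-3/10}$ & $\int\sigma^5\lambda\,/(138240\,\omega^5)$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{rem}
\begin{itemize}
\item[i)] Under Theorem~\ref{T1}\,i), every $O_p$- or $o_p$-statement about a statistic holds for Gaussian returns if and only if it holds for the given returns. Under ii) the same is true of limit distributions and of limits of bounded risks. The two experiments indexed by $(\sigma_i)$ are then asymptotically equivalent in Le Cam's sense. No smoothness of the volatility is needed.
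\item[ii)] In Corollary~\ref{C1}, no level-$\alpha$ test of Gaussian returns has limiting power above $\Phi(|\kappa|\sqrt{J_\infty}-\Phi^{-1}(1-\alpha))$. If $\sigma$ and $\omega$ are known, the one-sided test based on $\Psi$ attains this bound.
\item[iii)] Parts i) and ii) of Theorem~\ref{T1} survive any further processing of the data, such as additional independent noise or rounding.
\end{itemize}
\end{rem}

We now let price, volatility and trading intensity interact. The state $X_i\in\bR^d$ after the $i$-th trade consists of the log-price and further factors. The record $O_i$ of that trade may contain the noisy price, the waiting time to the next trade and other marks.

\begin{assu}\label{A2}
Let $T\to\infty$, $C^{-1}\le n/T\le C$, $X_0=x_0$ and $X_i=X_{i-1}+\xi_i/\sqrt T$ for $i\le n$. Let $(X_i,O_i)$ be adapted to $(\cF_i)$.
\begin{itemize}
\item[i)] For some $p>4$ we have $\bE_{i-1}|\xi_i|^p\le C$. Uniformly in $i$ and in the history,
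\[
\bE_{i-1}\xi_i=T^{-1/2}\,b(X_{i-1})+o(T^{-1/2}),\qquad
\bE_{i-1}\xi_i\xi_i^{\top}=c(X_{i-1})+o(T^{-1/4}).
\]
\item[ii)] The function $b$ is bounded and Lipschitz. The matrix function $c$ is bounded and uniformly positive definite, with bounded first and second derivatives.
\item[iii)] Given $\cF_{i-1}$ and $X_i$, the record $O_i$ has a density $f(\cdot\,|\,X_i)$ satisfying (R).
\end{itemize}
\end{assu}

For example, let $O_i=(X_i^{(1)}+\omega\ep_i,\ t_{i+1}-t_i)$, where the waiting time is exponential with rate $\lambda(X_i)$. Condition (R) holds if the noise satisfies it and $\log\lambda$ is bounded with all its derivatives. Then $c_{11}(X)$ is the tick-time variance, $\lambda(X)$ is the trading intensity, and the off-diagonal entries of $c$ produce leverage.

The \emph{Brownian model} is $X_i=\mathbf X_{i/T}$, where $d\mathbf X_t=b(\mathbf X_t)dt+c(\mathbf X_t)^{1/2}dW_t$ and $\mathbf X_0=x_0$. Its records follow the same density $f$.

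\begin{thm}\label{T3}
Consider two models satisfying Assumption~\ref{A2} with the same $n$, $x_0$, $b$, $c$ and $f$.
\begin{itemize}
\item[i)] The two laws of $(O_1,\dots,O_n)$ are mutually contiguous.
\item[ii)] Suppose that in both models $\bE_{i-1}\xi_i^{\otimes3}=\kappa(X_{i-1})+o(1)$ uniformly, with the same bounded Lipschitz function $\kappa$. Then the total variation distance of the two laws tends to zero.
\end{itemize}
The Brownian model satisfies these conditions with $\kappa=0$.
\end{thm}

In particular, a price driven by random signs, with $\xi_i=T^{-1/2}b(X_{i-1})+c(X_{i-1})^{1/2}\zeta_i$ and $\zeta_i$ uniform on $\{-1,1\}^d$, produces asymptotically the same prices and trading times as the time-changed diffusion.

\section{CONCLUSION}

Under smooth noise of fixed size, and within the models above, assuming Gaussian returns in transaction time has no effect on rates of convergence. If the conditional third moments vanish, it has no asymptotic effect on any procedure. For the same reason, the data of one period cannot confirm the assumption. In the exogenous model the higher moments become visible one after another as the noise shrinks, the $k$-th when $n$ reaches the order $L^{k-1}$.

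The results need $L$ to be large, and say nothing about markets in which the noise is no larger than a single efficient return. Several questions remain open. We have computed the information only for Gaussian noise and exogenous volatility. Theorem~\ref{T3} excludes degenerate covariance matrices and rough volatility with leverage. Noise with a discontinuous density is not covered.

\section*{APPENDIX}

Throughout, $C$ is a generic constant, $L$ is large, and $\delta=L^{-k/2}$. Thus $D=nL\delta^2$ and $L\delta\le L^{-1/2}$. We use Rosenthal's inequality and the martingale central limit theorem (Hall and Heyde 1980, thm.~2.12 and cor.~3.1).

\subsection*{A.1 Proof of the Likelihood Decomposition}

\textbf{Proof of Proposition~\ref{P1}.} Under $P_0$, let $\beta_i^+(s)$ and $\beta_i^-(s)$ be the densities of $(Y_i,\dots,Y_n)$ given $S_i=s$ and given $S_{i-1}=s$. With $\beta_{n+1}^-=1$,
\[
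\beta_i^+(s)=\varphi_{L^2/\pi_i}(Y_i-s)\,\beta_{i+1}^-(s),\qquad \beta_i^-=\beta_i^+*\varphi_{\sigma_i^2}.
\]
Backward induction gives $\beta_i^+(s)=C_i(Y)\varphi_{w_i}(\bar Y_i-s)$ and $\beta_i^-(s)=C_i(Y)\varphi_{v_i}(\bar Y_i-s)$. Hence $\beta_i^+(S_i)/\beta_i^-(S_{i-1})=\cM_{\theta_i}(U_i,Z_i)$. The density of $Q$ is $q(Y)=\beta_1^-(0)$. Telescoping gives, for $i\le n+1$,
\begin{equation}\tag{A.1}
q(Y)\prod_{j<i}\cM_{\theta_j}(U_j,Z_j)=\beta_i^-(S_{i-1})\prod_{j<i}\varphi_{L^2/\pi_j}(Y_j-S_j).
\end{equation}
Take $i=n+1$ and multiply by $\prod_j\mu_j(du_j)\,dy$. The right side becomes $P$, and the left side becomes $\prod_jR_j(Z_j)\cdot\tP$. \qed

\medskip
We record some properties of the filter. Let $a_i=w_i/\sqrt{v_iv_{i+1}}$, so that $a_n=0$, and let $\vartheta_i=w_i\sqrt{\pi_i}/(L\sqrt{v_i})$. The definitions give
\begin{equation}\tag{A.2}
Z_i=\theta_iU_i+\vartheta_i\ep_i+a_iZ_{i+1},\qquad\theta_i^2+\vartheta_i^2+a_i^2=1 .
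\end{equation}
For $i\le j$ put $a_{ij}=a_i\cdots a_{j-1}$. Then $Z_{i|j}:=Z_i-a_{ij}Z_j$ is $\cF_{j-1}$-measurable.

From now on assume that $C^{-1}\le\sigma_i\le C$ and that
\begin{equation}\tag{A.3}
\text{the sum of any $\lceil L\rceil$ consecutive $\pi_i$ is at most $CL$.}
\end{equation}
Then
\begin{equation}\tag{A.4}
w_i\ge L/C,\qquad\theta_i\le CL^{-1/2},\qquad a_{ij}\le e^{-(j-i)/(CL)}.
\end{equation}
Indeed, $\bar Y_i=\sum_{j\ge i}c_jY_j$ is a convex combination. Computing the variance of $\bar Y_i-S_i$ under $P_0$ gives
\[
w_i=L^2\sum_jc_j^2/\pi_j+\sum_{l>i}\sigma_l^2\Big(\sum_{j\ge l}c_j\Big)^2 .
\]
If the first $\lceil L\rceil$ weights sum to at least $1/2$, the first term is at least $L/C$ by the Cauchy--Schwarz inequality. Otherwise the second term is. Next, $a_i^2=(1-w_i\pi_i/L^2)(1-\theta_i^2)$. The first factor is at most $1-1/L$ if $w_i\ge L$, and the second is at most $1-1/(CL)$ if $w_i<L$.

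\subsection*{A.2 A Comparison Lemma for Gaussian Noise}

Call a family of random variables \emph{moderate} under a law if its moments of each order are bounded, uniformly in the index and along the sequence of models. Call a family of polynomials on $\bR^d$ \emph{admissible} if the degrees are bounded and the coefficients are functions of $Y$ which are moderate under $Q$. Put $h_{i,r}=\bE_{i-1}H_r(U_i)$. We use the following conditions.

\begin{itemize}
\item[(C1)] $|U_i|\le L^{1/2-\eta}$ for a fixed $\eta\in(0,1/2)$, and $\bE_{i-1}|U_i|^{2k-2}\le C$.
\item[(C2)] $L^{-|r|/2}|h_{i,r}|\le\delta\Gamma_i$ for $1\le|r|\le k$. Here $\Gamma_i\in[1,L^{1/10}]$ is $\cF_{i-1}$-measurable, moderate under $P$, and bounded by an admissible polynomial evaluated at $Z_i$.
\item[(C3)] There are admissible polynomials $p_{i,r}$, $1\le|r|\le k$, such that $p_{i,r}(Z_i)$ is $\cF_{i-1}$-measurable and $\max_i\|\delta^{-1}\theta_i^{|r|}h_{i,r}-p_{i,r}(Z_i)\|_{L^4(P)}\to0$.
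\end{itemize}

\noindent\textbf{Lemma 1} In model \eqref{gauss} assume (A.3), (C1), (C2) and $D\le C$.
\begin{itemize}
\item[(a)] $P^Y$ and $Q$ are mutually contiguous. If $D\to0$, or if (C3) holds with all $p_{i,r}=0$, then $\TV(P^Y,Q)\to0$.
\item[(b)] Assume also (C3) and $D\ge1/C$. Put $F_i=\sum_{1\le|r|\le k}p_{i,r}H_r/r!$ and $\alpha_0=\delta\sum_i\bE_0[F_i(Z_i)\mid Y]$. Then
\[
dP^Y/dQ=\exp(\alpha_0+\alpha_1/2+\alpha_2)+o_Q(1),
\]
with $\alpha_1,\alpha_2$ given by (A.13). The three functions $\alpha_l$ of $Y$ are tight under $Q$, and they depend on the kernels $\mu_i$ only through the $p_{i,r}$.
\end{itemize}

\noindent\textbf{Proof.} Put $z_0=L^{\eta/(20k)}$, $\Omega_i=\{|Z_j|\le z_0\text{ for all }j<i\}$ and $\Omega=\Omega_{n+1}$. Note that $n\le CL^{k-1}$ and $\Gamma_i(1+3z_0)^{2k+1}\le L^{1/5}$.

\medskip
\noindent\emph{Step 1: expansion of $R_i$.} We have
\[
\cM_\theta(u,z)=(1-\theta^2)^{-d/2}\exp\Big(\frac{2\theta\,u\cdot z-\theta^2u\cdot u-\theta^2z\cdot z}{2(1-\theta^2)}\Big).
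\]
For complex $\theta$ and $z$ with $|\theta|(1+|u|)(1+|z|)\le1/2$, this is analytic and bounded by $C$. On half that range, the remainder of the series \eqref{mehler} after degree $2k-2$ is therefore at most $C\{|\theta|(1+|u|)(1+|z|)\}^{2k-1}$. This applies to $\theta=\theta_i$, $|u|\le L^{1/2-\eta}$ and $|z|\le4z_0$. Put
\[
\rho_i(z)=\sum_{1\le|r|\le2k-2}\frac{\theta_i^{|r|}h_{i,r}}{r!}H_r(z).
\]
By (C1) and (C2), each coefficient is at most $C\delta\Gamma_i$. Integrating over $u$ and using Cauchy's estimate, we get for every fixed multi-index $s$ and real $|z|\le3z_0$
\begin{equation}\tag{A.5}
|\partial^s(R_i-1-\rho_i)(z)|\le CL^{1-k-\eta}(1+|z|)^{2k-1}.
\end{equation}
On this range it follows that $|R_i-1|\le C\delta L^{1/5}$, that $\cM_{\theta_i}/R_i\le C$, and that
\begin{equation}\tag{A.6}
\begin{aligned}
|\log R_i(z)-\rho_i(z)|&\le CL^{1-k-\eta}(1+|z|)^{4k},\\
|\nabla\log R_i(z)|&\le C\delta\Gamma_i(1+|z|)^{2k}.
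\end{aligned}
\end{equation}

\noindent\emph{Step 2: $\Lambda$ is tight under $P$.} By (A.2), $Z_i=\sum_{j\ge i}a_{ij}(\theta_jU_j+\vartheta_j\ep_j)$. The noise part is Gaussian with variance at most one. In the other part the summands are bounded, their conditional variances sum to at most $C$, and their conditional means sum to at most $CL\delta L^{1/10}\le1$. By Rosenthal's inequality the $Z_i$, and hence the $Z_{i|j}$, are moderate under $P$. Thus $P(\Omega)\to1$, and (A.6) gives
\begin{equation}\tag{A.7}
\Lambda=\sum_i\rho_i(Z_i)+o_P(1).
\end{equation}

Let $1\le|r|\le2k-2$. Apply the addition formula
$H_r(x+y;t+t')=\sum_s\binom rsH_{r-s}(x;t)H_s(y;t')$
to the successive increments of $j\mapsto Z_{i|j}$. This gives
\[
\bE_{i-1}H_r(Z_i)=\sum_{j\ge i}\ \sum_{0\ne s\le r}\binom rs(a_{ij}\theta_j)^{|s|}\,
\bE_{i-1}\big[h_{j,s}\,H_{r-s}(Z_{i|j};1-a_{ij}^2)\big].
\]
Hence $\|\bE_{i-1}H_r(Z_i)\|_4\le CL\delta$.

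Let $g_i$ be $\cF_{i-1}$-measurable with $\|g_i\|_4\le\epsilon\delta$, and put $\zeta_i=g_i\{H_r(Z_i)-\bE_{i-1}H_r(Z_i)\}$. For $j\ge i$ we have $\bE_{j-1}\zeta_j=0$, so
\[
|\bE\zeta_i\zeta_j|=\big|\bE\big[g_i\{H_r(Z_i)-H_r(Z_{i|j})\}\zeta_j\big]\big|\le C\epsilon^2\delta^2a_{ij}.
\]
Summing the conditional means and these covariances yields
\begin{equation}\tag{A.8}
\Big\|\sum_ig_iH_r(Z_i)\Big\|_{L^2(P)}\le C\epsilon\,(D+\sqrt D).
\end{equation}
So $\Lambda$ is tight under $P$, and $P$ is contiguous to $\tP$.

The coefficients of $\rho_i$ with $|r|>k$ are $O(\delta L^{-1/2})$. Under (C3), (A.7) and (A.8) therefore give
\begin{equation}\tag{A.9}
\Lambda=\delta\sum_iF_i(Z_i)+o_P(1).
\end{equation}
If $D\to0$ or all $p_{i,r}=0$, then $\Lambda=o_P(1)$. In that case $\TV(P^Y,Q)\le\TV(P,\tP)=\bE(1-e^{-\Lambda})_+\to0$.

\medskip
\noindent\emph{Step 3: $\Lambda$ is tight under $\tP$.} Consider the hybrid model which follows $P$ before step $i$ and has standard normal returns from step $i$ on. In it, $Z_i$ is standard normal and independent of $\cF_{i-1}$. By (A.1), the law of $(U_1,\dots,U_{i-1},Y)$ under $\tP$ has density $\prod_{j<i}R_j(Z_j)^{-1}$ with respect to the hybrid law. So under $\tP$ the conditional density of $Z_i$ given $\cF_{i-1}$ is
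\[
g_i^*(z)\propto\varphi_1(z)e^{-V_i(z)},\qquad V_i(z)=\sum_{j<i}\log R_j(Z_{j|i}+a_{ji}z).
\]

Suppose that $z$ is a value of $Z_i$ for which $\Omega_i$ occurs. By (A.6), $|\nabla V_i|\le CL\delta L^{1/5}\le1$ within distance one of $z$. If $\mathbf e$ is a unit vector and $z\cdot\mathbf e>t$, it follows that $g_i^*(z)\le e^{3/2-t}g_i^*(z-\mathbf e)$. Integration gives
\[
\tP(Z_i\cdot\mathbf e>t,\ \Omega_i)\le e^{3/2-t}.
\]
Consequently $\tP(\Omega^c)$ decays faster than any power of $L$. Moreover $Z_i1_{\Omega_i}$ and $\Gamma_i1_{\Omega_i}$ are moderate under $\tP$, because $Y$ has law $Q$.

Let $\Omega_i'=\{|Z_{j|i}|\le2z_0\text{ for all }j<i\}$. This event lies in $\cF_{i-1}$ and contains $\Omega$. On $\Omega_i'$ and for $|z|\le z_0$, (A.6) gives
\begin{gather*}
|V_i(z)-V_i(0)|\le\min\big\{1,\ CL\delta\,\Xi_i(1+|z|)^{2k+1}\big\},\\
\Xi_i=1+L^{-1}\sum_{j<i}a_{ji}\Gamma_j(1+|Z_{j|i}|)^{2k}.
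\end{gather*}
Since $\int H_r\varphi_1=0$ for $r\ne0$, we obtain on $\Omega_i'$
\[
\big|\tE\big[\rho_i(Z_i)1_{\{|Z_i|\le z_0\}}\mid\cF_{i-1}\big]\big|\le CL\delta^2\,\Gamma_i\Xi_i .
\]
All variables in this inequality are bounded on $\Omega_i'$ by powers of $L$. After taking expectations we may therefore replace $\Omega_i'$ by $\Omega$ on both sides, with a negligible error. This gives $|\tE[\rho_i(Z_i);\Omega]|\le CL\delta^2$. By (A.6), $|\tE[\Lambda;\Omega]|\le C$. Also $\tE\Lambda_+\le\tE e^\Lambda=1$. Hence $\tE[|\Lambda|;\Omega]\le C$, so $\Lambda$ is tight under $\tP$ and $\tP$ is contiguous to $P$. This proves (a).

\medskip
\noindent\emph{Step 4: the conditional law of $\Lambda$ given $Y$.} Let $\cG_i=\sigma(Y,U_1,\dots,U_i)$, so that $Z_i$ is $\cG_{i-1}$-measurable. Put $U_i'=U_i-\theta_iZ_i$, $\theta_i'=\sigma_i/\sqrt{v_{i+1}}\le CL^{-1/2}$ and $\widehat Z_i=\bE_0[Z_i\mid Y]$.

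Proposition~\ref{P1} applied to $P_0$, where $R_i\equiv1$, shows that under $P_0$ the variable $U_i'$ is $\cN(0,(1-\theta_i^2)I_d)$ and independent of $\cG_{i-1}$. By the definition of $Z_i$, the expression $Z_{i+1}-a_iZ_i+\theta_i'U_i'$ is a linear function of $Y$. Therefore, identically,
\begin{equation}\tag{A.10}
Z_{i+1}=\ell_i(Z_i)-\theta_i'U_i',\qquad\ell_i(z)=\widehat Z_{i+1}+a_i(z-\widehat Z_i).
\end{equation}

For a polynomial $G$ with $Y$-measurable coefficients, define the polynomial $\mathsf P_iG$ by $\mathsf P_iG(Z_i)=\bE_0[G(Z_{i+1})\mid\cG_{i-1}]$. From \eqref{mehler},
\[
e^{\langle t,u-\theta z\rangle-(1-\theta^2)|t|^2/2}\cM_\theta(u,z)=\cM_\theta\big(u,z+t(1-\theta^2)/\theta\big).
\]
Integrating against $\mu_i$ and comparing powers of $t$ gives
\[
\tE\big[H_s(U_i';1-\theta_i^2)\mid\cG_{i-1}\big]=\Big(\frac{1-\theta_i^2}{\theta_i}\Big)^{|s|}\frac{\partial^sR_i}{R_i}(Z_i).
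\]
Expand $G(Z_{i+1})$ in these Hermite polynomials and use $\theta_i'(1-\theta_i^2)/\theta_i=a_i$. We obtain
\begin{equation}\tag{A.11}
\tE[G(Z_{i+1})\mid\cG_{i-1}]-\mathsf P_iG(Z_i)=\sum_{s\ne0}\frac{(-a_i)^{|s|}}{s!}\,\frac{\partial^sR_i}{R_i}(Z_i)\,\mathsf P_i(\partial^sG)(Z_i).
\end{equation}
The same moment formula and (A.5) show that on $\Omega_{i+1}$ the conditional covariance of $\theta_i'U_i'$ under $\tP$ is $\theta_i'^2I_d+o(1/L)$. On that event we also have $|\theta_i'U_i'|\le1$ and $\tE[|U_i'|^4\mid\cG_{i-1}]\le C$, by Step~1.

Now let $(F_i)$ be any admissible family. Under $P_0$, (A.10) writes $Z_j$ as $\widehat Z_j+a_{ij}(Z_i-\widehat Z_i)$ plus a Gaussian vector independent of $\cG_{i-1}$. So
\[
\bE_0[F_j(Z_j)\mid\cG_{i-1}]-\bE_0[F_j(Z_j)\mid Y]
\]
is $a_{ij}$ times an admissible polynomial in $Z_i$. Let $G_i(Z_i)$ be its sum over $j\ge i$. Then $G_i/L$ is admissible, $G_1(Z_1)=0$, and
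\begin{equation}\tag{A.12}
\sum_i\big\{F_i(Z_i)-\bE_0[F_i(Z_i)\mid Y]\big\}=\sum_{i<n}\big\{G_{i+1}(Z_{i+1})-\mathsf P_iG_{i+1}(Z_i)\big\}.
\end{equation}
Multiply the $i$-th term on the right by $1_{\Omega_{i+1}}$, which changes nothing on $\Omega$. Split it under $\tP$ into a $(\cG_i)$-martingale difference and a drift. The martingale differences are $O(\sqrt L)$ in $L^4(\tP)$. By (A.11) the drifts are $O(L\delta)$ in $L^1(\tP)$. Since $n\ge L^2/C$, the sum (A.12) is $O_{\tP}(\sqrt{nL}+nL\delta)=o_{\tP}(n)$. This is a law of large numbers for every admissible family.

Take next the family $F_i$ of (b), and multiply (A.12) by $\delta$. By (A.9) and contiguity, the left side becomes $\Lambda-\alpha_0+o_{\tP}(1)$. The fourth moments of the martingale differences now sum to $O(n\delta^4L^2)=o(1)$. Define the admissible polynomials
\begin{align*}
F_i^{(1)}&=n\delta^2\theta_i'^2\,|(\nabla G_{i+1})\circ\ell_i|^2,\\
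F_i^{(2)}&=n\delta^2\sum_{s\ne0}\frac{(-a_i)^{|s|}}{s!}\,\mathsf P_i(\partial^sG_{i+1})\sum_{1\le|r|\le k}\frac{p_{i,r}\,\partial^sH_r}{r!}.
\end{align*}
By Taylor's formula in (A.10), the conditional variances sum to $n^{-1}\sum_iF_i^{(1)}(Z_i)+o_{\tP}(1)$.

For the drifts, compare $\delta^{-1}\partial^sR_i/R_i$ with $\sum_rp_{i,r}\partial^sH_r/r!$ at $Z_i$. By (A.5) and (C3), the average over $i$ of the squared differences tends to zero in $P$-probability, and hence in $\tP$-probability. By (A.11) and the Cauchy--Schwarz inequality, the drifts sum to $n^{-1}\sum_iF_i^{(2)}(Z_i)+o_{\tP}(1)$. The law of large numbers allows us to replace the two averages by
\begin{equation}\tag{A.13}
\alpha_l=\frac1n\sum_{i<n}\bE_0\big[F_i^{(l)}(Z_i)\mid Y\big],\qquad l=1,2,
\end{equation}
which are moderate under $Q$. It follows that $\Lambda-\alpha_0$, and hence $\alpha_0$, is tight.

Apply the martingale central limit theorem conditionally on $Y$, along subsequences of values of $Y$ for which $\alpha_1$ and $\alpha_2$ converge. It shows that the bounded Lipschitz distance between the conditional law of $\Lambda-\alpha_0$ and $\cN(\alpha_2,\alpha_1)$ tends to zero in $Q$-probability. So, with $N$ an independent standard normal variable and any fixed $B$,
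\[
\tE[e^\Lambda\wedge B\mid Y]=\bE\big[e^{\alpha_0+\alpha_2+\sqrt{\alpha_1}N}\wedge B\mid Y\big]+o_Q(1).
\]
By Step~2, $e^\Lambda$ is uniformly integrable under $\tP$. Since the $\alpha_l$ are tight, we may let $B\to\infty$. As $dP^Y/dQ=\tE[e^\Lambda\mid Y]$, this proves (b). \qed

\subsection*{A.3 Proofs for Exogenous Volatility}

\textbf{Truncation.} Let $D\le C$. Choose $\eta>0$ with $p(1/2-2\eta)>k-1$, and condition each $\mu_i$ on $\{|u|\le u_0\}$, where $u_0=L^{1/2-2\eta}$. This changes $P$ by at most $Cnu_0^{-p}=o(1)$ in total variation. For $r\le k$ it changes the $r$-th conditional moment by at most $Cu_0^{r-p}=o(L^{r/2}\delta)$.

Under Assumption~\ref{A1}, the truncated model thus satisfies (C1), and (C2) with constant $\Gamma_i$. If $\bE_{i-1}H_k(U_i)=\kappa$, it satisfies (C3) with $p_{i,k}=\kappa\theta_i^k/\delta$ and $p_{i,r}=0$ for $r<k$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{T1}.} For Gaussian noise, i) and ii) follow from Lemma~1(a). Other noise laws are treated in Section~A.4.

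For iii), fix $B$, keep only the first $\lfloor BL^{k-1}\rfloor$ observations, and truncate. With $l=\lfloor L\rfloor$ put
\[
W_m=l^{-3/2}\sum_{j=1}^l\big(Y_{2ml+l+j}-Y_{2ml+j}\big).
\]
This is a linear form in the returns and centered errors of one block of length $2l$. All its coefficients are $O(L^{-1/2})$. The coefficients $c_j$ of the returns are nonnegative, and $\sum_jc_j^k\ge L\delta/C$. By Rosenthal's inequality, $\bE_{2ml}W_m^{2k}\le C$. Replacing the returns one at a time by Gaussian ones, starting with the last, gives
\[
\bE_{2ml}W_m^k-\bE_QW_m^k=\kappa\sum_jc_j^k+o(L\delta).
\]
There are about $BL^{k-2}/2$ blocks. Under $P$, the statistic $\sum_m(W_m^k-\bE_QW_m^k)$ is therefore a drift of absolute size at least $|\kappa|BL^{k/2-1}/C$ plus a martingale with variance at most $CBL^{k-2}$. Under $Q$ it has the same variance bound and no drift. Chebyshev's inequality gives $\liminf\TV(P^Y,Q)\ge1-C/(\kappa^2B)$. Let $B\to\infty$. \qed

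\medskip
\noindent\textbf{Proof of Theorem~\ref{T2}.} Truncate and apply Lemma~1(b). Since $\widehat U_i=\theta_i\widehat Z_i$, the addition formula gives $\theta_i^k\bE_0[H_k(Z_i)\mid Y]=H_k(\widehat U_i;K_{ii})$. Hence $\alpha_0=\kappa\Psi$.

Under $P_0$ and for $i\le j$, (A.2) gives $\cov(Z_i,Z_j)=a_{ij}$. By (A.10), $\cov(Z_i-\widehat Z_i,Z_j-\widehat Z_j)=a_{ij}\var(Z_i-\widehat Z_i)$. Subtracting,
\begin{equation}\tag{A.14}
\cov(\widehat Z_i,\widehat Z_j)=a_{ij}\var\widehat Z_i\in[0,a_{ij}].
\end{equation}
The $m$-th cumulant of $\Psi$ under $Q$ is a sum over connected diagrams. Bounding each diagram along a spanning tree by (A.14) gives $O(nL^{m-1}\delta^m)=O((L\delta)^{m-2})$. This tends to zero for $m\ge3$, so $\Psi$ is asymptotically $\cN(0,J_\infty)$.

Here the $p_{i,r}$ are non-random. So the $i$-th summand of (A.13) is a linear combination of monomials of bounded degree in the $\widehat Z_j$, $j\ge i$. Its coefficients are absolutely summable, uniformly in $i$, and those involving an index $j>i+BL$ have total size at most $Ce^{-B/C}$. By (A.14) and Wick's formula, the covariance of the summands $i$ and $i'$ tends to zero as $|i-i'|/L\to\infty$. Since $n/L\to\infty$, we get $\alpha_1/2+\alpha_2=c_L+o_Q(1)$ with bounded constants $c_L$. The densities $dP^Y/dQ$ are uniformly integrable with mean one. This forces $c_L\to-\kappa^2J_\infty/2$. The limit of $\TV(P^Y,Q)=\bE_Q(1-dP^Y/dQ)_+$ follows. \qed

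\medskip
\noindent\textbf{Proof of Corollary~\ref{C1}.} Here $L^{k-1}=\omega^{k-1}T$, $\pi_i=1$, and $n/T\to\int\lambda$ in probability. Over $L\log^2L$ consecutive indices, $\sigma_i$ varies by $o_p(1)$, uniformly.

The recursion for $w_i$ is increasing in $w_{i+1}$ and $\sigma_{i+1}$. On the logarithmic scale it contracts by the factor $1-1/(CL)$, by (A.4). For constant $\sigma$ its fixed point is $\sigma L(1+o(1))$. So, except for $o(n)$ indices near the two ends,
\[
w_i\sim\sigma_iL,\qquad\theta_i^2\sim\theta_i'^2\sim1-a_i\sim\sigma_i/L .
\]
Then (A.10) gives $\var(Z_i-\widehat Z_i)\to1/2$. By (A.14), $K_{ij}\sim\frac{\sigma_i}{2L}e^{-\sigma_i|i-j|/L}$ for $|i-j|=O(L)$, and always $0\le K_{ij}\le Ca_{ij}/L$ for $i\le j$. Therefore
\[
J=\frac1{k\cdot k!}\sum_i\Big(\frac{\sigma_i}{2L}\Big)^{k-1}+o_p(1)\ \to\ J_\infty
\]
in probability. Apply Theorem~\ref{T2} conditionally on the trading times. \qed

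\subsection*{A.4 Proofs for General Noise and Interacting Factors}

We prove Theorem~\ref{T3} together with Theorem~\ref{T1}\,i) and ii) for general noise. For Theorem~\ref{T3} put $k=3$, $L=\sqrt T$ and $\sigma_i=1$. For Theorem~\ref{T1}, let $X_i$ and $O_i$ be the signal and the observation of \eqref{model} divided by $L$, and put $x_0=0$ and $c\equiv1$. In both cases we use the natural filtration of $(X_i,O_i)$. The idea is to produce the records from Gaussian observations, by a rule which does not depend on the law of the returns.

\medskip
\noindent\emph{Step 1: auxiliary Gaussian observations.} Start from $M_0=S_0=0$, $m_0=x_0$ and $A_0=c(x_0)^{1/2}$. With new standard normal $\ep_i$, and precisions $\pi_i\ge1$ chosen in Step~2, define
\begin{align*}
A_i&=A_{i-1}+\{c(m_{i-1})^{1/2}-A_{i-1}\}/L,&\Delta_i&=A_i^{-1}(X_i-m_{i-1}),\\
S_i&=M_{i-1}+L\Delta_i,&Y_i&=S_i+L\ep_i/\sqrt{\pi_i},\\
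M_i&=M_{i-1}+(Y_i-M_{i-1})/L,&m_i&=m_{i-1}+A_i(Y_i-M_{i-1})/L^2 .
\end{align*}
The matrices $A_i$ are bounded and uniformly positive definite. They and the pilot estimates $m_{i-1}$ are functions of $Y_1,\dots,Y_{i-1}$. Put $\sigma_iU_i=S_i-S_{i-1}$. For Theorem~\ref{T1} these are the original $S_i$ and $U_i$. The error $e_i=S_i-M_i$ satisfies
\begin{equation}\tag{A.15}
e_i=LA_i^{-1}(X_i-m_i)=(1-1/L)(e_{i-1}+\sigma_iU_i)-\ep_i/\sqrt{\pi_i},
\end{equation}
and $L\Delta_i=e_{i-1}+\sigma_iU_i$.

\medskip
\noindent\emph{Step 2: producing the records.} For $1\le|r|\le3k$ choose bounded functions $\chi_r$ with $\int\chi_rH_s\varphi_1=1_{\{r=s\}}$ for all $|s|\le3k$. They exist because the $H_s$ are linearly independent on the unit ball. By Taylor's formula,
\[
\bE\chi_r(t+\ep_i)=t^r/r!+O(|t|^{3k+1}),\qquad t\in\bR^d.
\]
For given $m=m_{i-1}$ and $A=A_i$ put
\[
\psi_r(o)=\frac{\partial_t^rf(o\,|\,m+At)|_{t=0}}{f(o\,|\,m)},\qquad
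\tau(o)=1+\sum_r\|\chi_r\|_\infty|\psi_r(o)| .
\]
Let $\bar\tau$ be the supremum, over the possible $m$ and $A$, of the quantile functions of $\tau(o)$ under $f(\cdot\,|\,m)$. By (R) and Markov's inequality, all powers of $\bar\tau$ are integrable on $(0,1)$.

Take independent uniform variables $\upsilon_i,\upsilon_i'$ and set $\sqrt{\pi_i}=\bar\tau(\upsilon_i)+\bar\tau(\upsilon_i')$. The $\pi_i$ are i.i.d.\ with all moments finite, so (A.3) holds with probability tending to one. By quantile coupling, generate independent $o,o'\sim f(\cdot\,|\,m)$ with $\tau(o)\le\bar\tau(\upsilon_i)$ and $\tau(o')\le\bar\tau(\upsilon_i')$. Set $O_i=o$ with probability
\[
\frac12+\frac12\sum_r\{\psi_r(o)-\psi_r(o')\}\,\pi_i^{-|r|/2}\,\chi_r\big(\sqrt{\pi_i}\,(Y_i-M_{i-1})/L\big)\in[0,1],
\]
and $O_i=o'$ otherwise. Then draw $X_{i+1}$ from the transition kernel of the given model, applied to the history $(X_j,O_j)_{j\le i}$.

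The argument of $\chi_r$ is $\sqrt{\pi_i}\Delta_i+\ep_i$. Put $\psi=\sum_r\psi_r\Delta_i^r/r!$. Averaged over $\ep_i$, the probability above equals
\[
\tfrac12+\tfrac12\{\psi(o)-\psi(o')\}+O\big(|\sqrt{\pi_i}\Delta_i|^{3k+1}\big).
\]
We have $\int\psi(o)f(o\,|\,m)\,do=0$. So, given the past and $X_i$, the density of $O_i$ is within $C|\Delta_i|^{3k+1}$ in $L^1$ of $(1+\psi)f(\cdot\,|\,m)$. By (R) and Taylor's formula, the same holds for $f(\cdot\,|\,X_i)$. Coupling step by step, the law of the produced records differs from the true law in total variation by at most
\begin{equation}\tag{A.16}
\Pr\big(\max_i|\Delta_i|>L^{-1/3}\big)+CnL^{-k}.
\end{equation}

Now condition on all the randomization used in this step, on the event (A.3). Then $(U,Y)$ is a model of the form \eqref{gauss}, and the records are a fixed function of $Y$. This function is the same for the two models being compared. Lemma~1 holds for every sequence of conditioned models, so its conclusions are uniform and can be integrated over the randomization.

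\medskip
\noindent\emph{Step 3: end of the proof of Theorem~\ref{T1}.} After truncation, (A.15) and Rosenthal's inequality show that $e_i/\sqrt L$ and $\sqrt L\Delta_i$ are moderate. Hence (A.16) tends to zero, for the given returns and for Gaussian ones. Lemma~1(a) now gives i) and ii). \qed

\medskip
\noindent\emph{Step 4: proof of Theorem~\ref{T3}.} Append one Gaussian Euler step with $\pi_{n+1}=L$, whose observation is not used for the records. Backward induction then gives $w_i\le L$ for all $i$. Truncate the $\xi_i$ as in Section~A.3, which preserves the assumptions on their moments. Put
\[
\bar e_i=e_{i-1}/\sqrt L,\qquad B_i=\sqrt L\,\{c(m_{i-1})^{1/2}-A_{i-1}\}.
\]
By (A.15),
\[
X_{i-1}=m_{i-1}+L^{-1/2}A_{i-1}\bar e_i,\qquad U_i=A_i^{-1}\big(\xi_i-B_i\bar e_i/L\big).
\]
Write $c'$ for the derivative of $c$. As long as $|\bar e_i|+|B_i|\le L^{1/30}$, Assumption~\ref{A2} gives, uniformly,
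\begin{equation}\tag{A.17}
\begin{aligned}
L\,\bE_{i-1}U_i&=A_i^{-1}\{b(m_{i-1})-B_i\bar e_i\}+o(1),\\
\sqrt L\,(\bE_{i-1}U_iU_i^\top-I_d)&=A_i^{-1}\big\{\sqrt L\,(c(m_{i-1})-A_i^2)\\
&\qquad\quad+c'(m_{i-1})[A_{i-1}\bar e_i]\big\}A_i^{-1}+o(1),\\
\bE_{i-1}U_i^{\otimes3}&=(A_i^{-1})^{\otimes3}\,\bE_{i-1}\xi_i^{\otimes3}+o(1).
\end{aligned}
\end{equation}
Here $\sqrt L\,|c(m_{i-1})-A_i^2|\le C|B_i|$. At steps where $|\bar e_i|+|B_i|>L^{1/30}$, modify the model by drawing $U_i$ uniformly from $\{-1,1\}^d$. Call the resulting law $P$. It satisfies (C1), and the inequality in (C2) with
\[
\Gamma_i=\min\big\{C(1+|\bar e_i|^2+|B_i|^2),\ L^{1/10}\big\}.
\]

By (A.15) and Rosenthal's inequality, $\bar e_i$ and $\sqrt L\Delta_i$ are moderate under $P$ and under $P_0$. Since $m_i-m_{i-1}=A_i(\Delta_i+\ep_i/\sqrt{\pi_i})/L$, every $L^q$-norm of $m_i-m_j$ is
\[
O\big(|i-j|^{1/2}L^{-1}+|i-j|L^{-3/2}\big)
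\]
under both laws. Now $B_i$ is an exponentially weighted average of $\sqrt L\,\{c(m_{i-1})^{1/2}-c(m_j)^{1/2}\}$ over lags of order $L$, and $c^{1/2}$ is Lipschitz. So $B_i$ is moderate under both laws. In particular the modification is used with probability tending to zero, and (A.16) tends to zero.

Finally,
\[
\bar e_i=(\bar Y_i-M_{i-1})/\sqrt L-\sqrt{v_i/L}\;Z_i .
\]
The first term is a function of $Y$. It is moderate under $Q$, because the other two terms are moderate under $P_0$. Thus $\bar e_i$ is an admissible polynomial in $Z_i$, and (C2) holds. By Lemma~1(a), both models are mutually contiguous with the same $Q$. This proves i).

Under the hypothesis of ii), the last line of (A.17) equals $(A_i^{-1})^{\otimes3}\kappa(m_{i-1})+o(1)$. The third Hermite moments differ from these third moments by $o(1)$. The leading terms in (A.17) are $\cF_{i-1}$-measurable admissible polynomials in $Z_i$, moderate under $P$. Multiplied by $(\theta_i\sqrt L)^{|r|}$, they give (C3), with the same $p_{i,r}$ in both models. By Lemma~1(b), the difference of the two densities with respect to $Q$ tends to zero in probability. Both densities are uniformly integrable, so the difference tends to zero in $L^1(Q)$. This proves ii).

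For the Brownian model, the Burkholder--Davis--Gundy inequality gives $\xi_i=c(X_{i-1})^{1/2}N_i+O(T^{-1/2})$ in every conditional $L^q$, where $N_i$ is standard normal. It also gives $\bE_{i-1}\xi_i=T^{-1/2}b(X_{i-1})+O(T^{-1})$. So the assumptions hold with $\kappa=0$. \qed

\section*{REFERENCES}
\small
\begin{description}
\itemsep-0.04cm
\item A\"it-Sahalia, Y., and Jacod, J. (2020), ``From Tick Data to Semimartingales,'' {\it The Annals of Applied Probability}, 30, 2740--2768.
\item An\'e, T., and Geman, H. (2000), ``Order Flow, Transaction Clock, and Normality of Asset Returns,'' {\it The Journal of Finance}, 55, 2259--2284.
\item Brennan, M., Bresler, G., and Huleihel, W. (2018), ``Reducibility and Computational Lower Bounds for Problems With Planted Sparse Structure,'' {\it Proceedings of the 31st Conference on Learning Theory}.
\item Bubeck, S., and Ganguly, S. (2018), ``Entropic CLT and Phase Transition in High-Dimensional Wishart Matrices,'' {\it International Mathematics Research Notices}, 2018, 588--606.
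\item Clark, P. K. (1973), ``A Subordinated Stochastic Process Model With Finite Variance for Speculative Prices,'' {\it Econometrica}, 41, 135--155.
\item Dahlhaus, R., and Tunyavetchakit, S. (2016), ``Volatility Decomposition and Estimation in Time-Changed Price Models,'' arXiv:1605.02205.
\item Dimitriadis, T., Halbleib, R., Polivka, J., Rennspies, J., Streicher, S., and Wolter, A. F. (2023), ``Efficient Sampling for Realized Variance Estimation in Time-Changed Diffusion Models,'' arXiv:2212.11833, version of December 2023.
\item Duval, C. (2014), ``When Is It No Longer Possible to Estimate a Compound Poisson Process?,'' {\it Electronic Journal of Statistics}, 8, 274--301.
\item Duval, C., and Hoffmann, M. (2011), ``Statistical Inference Across Time Scales,'' {\it Electronic Journal of Statistics}, 5, 2004--2030.
\item Gloter, A., and Jacod, J. (2001), ``Diffusions With Measurement Errors. I. Local Asymptotic Normality,'' {\it ESAIM: Probability and Statistics}, 5, 225--242.
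\item Hall, P., and Heyde, C. C. (1980), {\it Martingale Limit Theory and Its Application}, New York: Academic Press.
\item Konakov, V., Mammen, E., and Woerner, J. (2014), ``Statistical Convergence of Markov Experiments to Diffusion Limits,'' {\it Bernoulli}, 20, 623--644.
\item Nussbaum, M. (1996), ``Asymptotic Equivalence of Density Estimation and Gaussian White Noise,'' {\it The Annals of Statistics}, 24, 2399--2430.
\item Rei\ss, M. (2011), ``Asymptotic Equivalence for Inference on the Volatility From Noisy Observations,'' {\it The Annals of Statistics}, 39, 772--802.
\item Schauer, M., van der Meulen, F., and van Zanten, H. (2017), ``Guided Proposals for Simulating Multi-Dimensional Diffusion Bridges,'' {\it Bernoulli}, 23, 2917--2950.
\item Wang, Y. (2002), ``Asymptotic Nonequivalence of GARCH Models and Diffusions,'' {\it The Annals of Statistics}, 30, 754--783.
\item Whiteley, N., and Lee, A. (2014), ``Twisted Particle Filters,'' {\it The Annals of Statistics}, 42, 115--141.
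\end{description}

\end{document}
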